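\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Exact Convergence Thresholds for Off-Policy Reinforcement Learning\\with History-Dependent Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
History-dependent traces allow an off-policy learner to restore credit that it withheld earlier in a trajectory.
Daley and Amato (2021) claimed that such traces converge, for policy evaluation and for control, whenever they do not exceed the Importance Sampling (IS) product.
Later work found that the claim fails and replaced the hypothesis with one that forbids restoring credit.
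We determine exactly what the original hypothesis guarantees.
Over all finite problems with discount $\gamma$, the fixed point is unique if and only if $\gamma<(\sqrt5-1)/2$, and policy evaluation converges if and only if $\gamma<1/2$.
Our main theorem is that control converges if and only if $\gamma\le\gamma_c=0.452636\ldots$, the root of $2\gamma+3\gamma^4-3\gamma^5+3\gamma^6=1$ in $(0,1)$.
For asynchronous control the condition is $\gamma<\sqrt2-1$.
We also give asynchronous convergence criteria for every discount and every bounded class of trace weights, and show that they are sharp apart from the case of equality.
Under the same criteria, the online eligibility-trace algorithm with bounded traces converges almost surely, even with adaptive behavior policies.
\end{abstract}

\section{Introduction}

Multistep methods pass each temporal-difference (TD) error back to many earlier decisions.
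When the data come from a policy other than the one being learned, the errors must be reweighted.
Importance Sampling (IS) does this without bias, but its variance can be very large.
Tree Backup \cite{precup} and Retrace \cite{munos} reduce the variance by shrinking each IS ratio separately.
Relative to IS, whatever weight they remove at one step is lost for the rest of the trajectory.

Daley and Amato \cite{source} introduced an operator $\M$ in which the coefficient of a TD error may be any function of the history, so that lost weight can be restored.
Their two theorems state that $\M$ converges for policy evaluation and for control as long as no coefficient exceeds the IS product.
These statements are too strong.
Daley et al.\ \cite{icml} gave examples in which $\M$ is not a contraction, and proved contraction under the stricter condition that the ratio of the coefficient to the IS product never increases.
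Daley, Machado, and White \cite{recency} then showed that weights which increase with time can cause divergence.
They also bounded the contraction modulus by the discounted variation of the weights, which allows some increase in policy evaluation.

Control is harder, because the target policy changes with the estimates.
For traces that restore credit, the closest guarantees we know concern ratio-free Q($\lambda$), which converges when $\lambda<(1-\gamma)/(2\gamma)$ \cite{harutyunyan}, and its truncations \cite{ok}.
These are sufficient conditions for particular algorithms.
To our knowledge, the range in which the control theorem of \cite{source} is true has not been identified.
That paper also left open the convergence of its online algorithm.

We find the exact range of discount factors for each of the convergence claims in \cite{source}.
The main result is the threshold $\gamma_c$ for control, including convergence at the threshold itself.
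We then show that, for any discount, two numbers attached to a class of traces decide whether it is safe under asynchronous updates.
One measures the length of the traces and the other measures how much credit they restore.
Finally, we prove that the same two numbers guarantee almost-sure convergence of the online algorithm.

\section{Preliminaries}

Let $(\mathcal S,\mathcal A,P,R,\gamma)$ be a finite Markov Decision Process (MDP) with $\gamma\in(0,1)$.
We write $x=(s,a)$ for a state-action pair.
For a function $V$ of the state, a Q-function $Q$, and a policy $\pi$, put
\[
(PV)(x)\coloneqq\sum_{s'}P(s'|x)V(s'),\qquad
(P_\pi Q)(x)\coloneqq\sum_{s',a'}P(s'|x)\pi(a'|s')Q(s',a').
\]
The operators $T_\pi Q\coloneqq R+\gamma P_\pi Q$ and $TQ\coloneqq\max_\pi T_\pi Q$ have fixed points $Q^\pi$ and $Q^*$, and $V^*(s)\coloneqq\max_aQ^*(s,a)$.
The maximum norm is $\norm{\cdot}$, vector inequalities hold entry by entry, and $z^\pm\coloneqq\max(\pm z,0)$.

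\subsection{Multistep Off-Policy Operators}

A behavior policy $\mu$ generates pairs $x_0,x_1,\dots$, with history $\F_t=(x_0,\dots,x_t)$.
We assume throughout that $\mu(a|s)>0$ whenever $\pi(a|s)>0$.
Let $\rho_t\coloneqq\pi(a_t|s_t)/\mu(a_t|s_t)$ and $\Pi_t\coloneqq\rho_1\cdots\rho_t$.
The operator of \cite{source} is
\[
(\M Q)(x)\coloneqq Q(x)+\E_\mu\Big[\sum_{t\ge0}\gamma^t\beta_t\delta_t\,\Big|\,x_0=x\Big],\qquad
\delta_t\coloneqq R(x_t)+\gamma\sum_a\pi(a|s_{t+1})Q(s_{t+1},a)-Q(x_t),
\]
where $\beta_t$ is a function of $\F_t$ and $\beta_0=1$.
We write $\beta_t=w_t\Pi_t$ and call $w_t$ the \emph{weight}.
A change of measure gives
\begin{equation}\label{eq:M}
(\M Q)(x)=Q(x)+\E_\pi\Big[\sum_{t\ge0}\gamma^tw_t\,(T_\pi Q-Q)(x_t)\,\Big|\,x_0=x\Big].
\end{equation}

A \emph{class} $\W$ is a nonempty, uniformly bounded set of nonnegative sequences with $w_0=1$.
A trace rule belongs to $\W$ if its weight sequence lies in $\W$ on every trajectory that the target policy can generate.
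Define
\[
c(w)\coloneqq\sum_{t\ge0}\gamma^tw_t,\qquad
g(w)\coloneqq\sum_{t\ge1}\gamma^t(w_t-w_{t-1})^+,\qquad
\bar c\coloneqq\sup_{w\in\W}c(w),\qquad
\nu\coloneqq\sup_{w\in\W}\frac{g(w)}{c(w)}.
\]
Thus $\bar c$ is the largest discounted length of a trace, and $\nu$ is the largest rate at which credit is restored.

The \emph{synchronous} iteration studied in \cite{source} is $Q_{k+1}=\M_kQ_k$.
Here $\M_k$ is formed from a target policy $\pi_k$, a behavior policy $\mu_k$, and a rule in $\W$, all of which may depend on $k$.
The \emph{asynchronous} iteration \cite{tsitsiklis,ndp} is
\begin{equation}\label{eq:async}
Q_{k+1}(x)=(1-\alpha_k(x))Q_k(x)+\alpha_k(x)(\M_k\hat Q_k)(x),\qquad
\alpha_k(x)\in[0,1],\quad\sum_k\alpha_k(x)=\infty.
\end{equation}
Each entry of $\hat Q_k$ is read from one of $Q_{k-\Delta},\dots,Q_k$, for a fixed delay bound $\Delta\ge0$, and $Q_{-\Delta},\dots,Q_0$ are arbitrary.
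The synchronous iteration is the case $\alpha_k\equiv1$, $\Delta=0$.

In policy evaluation, $\pi_k=\pi$.
In control, the targets are \emph{greedy in the limit}, by which we mean
$\norm{T\hat Q_k-T_{\pi_k}\hat Q_k}=o(1+\norm{\hat Q_k})$.
This includes the definition in \cite{source}, and ties may be broken arbitrarily.
A property holds \emph{always} if it holds for every finite MDP with the given discount and for all of the choices above.

\subsection{Example Algorithms}\label{sec:examples}

The following classes cover the methods of interest. Throughout, $\lambda\in[0,1]$ and $\kappa\coloneqq\gamma\lambda$.

\medskip\noindent
\textbf{IS-dominated traces: $0\le\beta_t\le\lambda^t\Pi_t$.}\\
We denote this class by $\W_\lambda$.
The hypothesis of \cite{source} is exactly $\W_1$.
Truncated IS \cite{ionides}, $\beta_t=\lambda^t\min(1,\Pi_t)$, belongs to $\W_\lambda$.

\medskip\noindent
\textbf{Nonincreasing weights \cite{icml}: $0\le\beta_t\le\beta_{t-1}\rho_t$.}\\
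This is the case $\nu=0$.
It contains Tree Backup and Retrace.
It also contains Non-Markov (Recursive) Retrace \cite{munos}, $\beta_t=\lambda\min(1,\beta_{t-1}\rho_t)$, and Recency-Bounded IS \cite{icml}, $\beta_t=\min(\lambda^t,\beta_{t-1}\rho_t)$.

\medskip\noindent
\textbf{Gradual restoration: $0\le\beta_t\le\min(\Pi_t,(1+\epsilon)\beta_{t-1}\rho_t)$.}\\
Here $(w_t-w_{t-1})^+\le\epsilon w_{t-1}$, so $\nu\le\gamma\epsilon$.

\section{Analysis}

Overestimates and underestimates behave differently in control, so we measure them on different scales.
For $\theta\in(0,1)$, let
\[
|e|_\theta\coloneqq\max\big\{\norm{e^+}/\theta,\ \norm{e^-}/(1-\theta)\big\}.
\]
This function is subadditive, positively homogeneous, and equivalent to $\norm{e}$.
Its unit ball is the box $\theta-1\le e\le\theta$.
We use three preliminary lemmas, whose proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:diff}
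With $e=Q-Q^\pi$ in \eqref{eq:eval} and $e=Q-Q^*$ in \eqref{eq:ctrl},
\begin{align}
(\M Q-Q^\pi)(x_0)&=\E_\pi\sum_{t\ge1}\gamma^t(w_{t-1}-w_t)e(x_t),\label{eq:eval}\\
(\M Q-Q^*)(x_0)&=\E_\pi\sum_{t\ge1}\gamma^t\big[w_{t-1}(Q(x_t)-V^*(s_t))-w_te(x_t)\big].\label{eq:ctrl}
\end{align}
For any real $\theta$ and any numbers $e_t\in[\theta-1,\theta]$,
\begin{align}
\sum_{t\ge1}\gamma^t(w_{t-1}-w_t)e_t&\le\theta-(1-\gamma)\theta\,c(w)+g(w),\label{eq:up}\\
\sum_{t\ge1}\gamma^t\big[w_{t-1}(\theta-1)-w_te_t\big]&\ge\theta-(\gamma+(1-\gamma)\theta)\,c(w).\label{eq:down}
\end{align}
Equality holds in \eqref{eq:up} if $e_t=\theta$ wherever $w_t<w_{t-1}$ and $e_t=\theta-1$ wherever $w_t>w_{t-1}$.
It holds in \eqref{eq:down} if $e_t\equiv\theta$.
\end{lemma}

\begin{lemma}\label{lem:class}
The class $\W_\lambda$ has $\bar c=1/(1-\kappa)$ and $\nu=\kappa^2$.
The latter is attained by the \emph{alternating weights}, $w_t=\lambda^t$ for even $t$ and $w_t=0$ for odd $t$.
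\end{lemma}

The third lemma is a pathwise form of the usual argument for asynchronous stochastic approximation \cite{tsitsiklis,ndp}.

\begin{lemma}\label{lem:avg}
Let $e_{k+1}=(1-\alpha_k)e_k+\alpha_k(F_k+M_k\xi_k)$ entry by entry, with stepsizes as in \eqref{eq:async}.
Suppose that the scalars $M_k\ge1$ are nondecreasing with $M_k=O(1+\max_{j\le k}\norm{e_j})$, that $\sum_k\alpha_k(x)\xi_k(x)$ converges for every $x$, and that
\[
|F_k|_\theta\le\eta\max_{k-\Delta\le j\le k}|e_j|_\theta+o(M_k)
\]
for some $\eta<1$. Then $e_k\to0$.
\end{lemma}

\subsection{Policy Evaluation}

We begin with a fixed target policy.

\begin{theorem}\label{thm:eval}
\begin{enumerate}
\item[(a)] If a class satisfies $\gamma+2\nu<1$, then $\norm{\M Q-Q^\pi}\le(\gamma+2\nu)\norm{Q-Q^\pi}$, and asynchronous evaluation always converges to $Q^\pi$. If $\gamma+2\nu>1$, it can fail to converge.
\item[(b)] For $\W_\lambda$, we always have $\M^kQ\to Q^\pi$ if and only if $\gamma+2\kappa^2<1$.
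\item[(c)] For $\W_\lambda$, the fixed point of $\M$ is always unique if and only if $\kappa+\kappa^2<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1: General classes.}
Suppose that $\gamma+2\nu<1$, and take $\theta=1/2$.
Since $g\le\nu c$ and $c\ge1$, the right side of \eqref{eq:up} is at most $(\gamma+2\nu)/2$.
Applying this to multiples of $e$ and $-e$ in \eqref{eq:eval} gives the contraction.
Lemma~\ref{lem:avg} with $\xi_k=0$ gives convergence.

Now suppose that $\gamma+2\nu>1$, and fix $w\in\W$ with $g(w)>(1-\gamma)c(w)/2$.
Take a directed cycle of $m$ states with one action and zero rewards.
We update one entry at a time, in sweeps that alternately raise every entry to $1/2$ and lower every entry to $-1/2$.
With $\Delta=2m$ and one period of this schedule as the initial data, each entry can always be read at either value.
To raise an entry, read the next $m$ entries in the pattern that gives equality in \eqref{eq:up}.
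The target is $1/2-(1-\gamma)c(w)/2+g(w)+O(\gamma^m)$, which exceeds $1/2$ for large $m$.
A fixed stepsize in $(0,1)$ therefore lands on $1/2$.
Lowering is symmetric, so the schedule continues forever.

\textbf{Part 2: Two-state examples.}
Sufficiency in (b) follows from (a) and Lemma~\ref{lem:class}.
On the cycle with $m=2$, take $Q=(1,-1)$. By \eqref{eq:M},
\[
\M Q=\Big(1-(1+\gamma)\sum_{t\ge0}(-\gamma)^tw_t\Big)Q.
\]
For the alternating weights the factor is $-(\gamma+\kappa^2)/(1-\kappa^2)$, which is at most $-1$ when $\gamma+2\kappa^2\ge1$. This proves (b).
If $\kappa+\kappa^2\ge1$, take $w_t=\lambda^t(1-\kappa^2)/\kappa$ for odd $t$ and $w_t=0$ for even $t\ge2$.
These weights lie in $\W_\lambda$ and the factor is $1$, so $Q\ne Q^\pi$ is a fixed point.

\textbf{Part 3: Uniqueness.}
Let $\M Q=Q$ and $b=T_\pi Q-Q$.
Put $X=(I-\kappa P_\pi)^{-1}b^+$ and $Y=(I-\kappa P_\pi)^{-1}b^-$.
Equation \eqref{eq:M} gives $b^+\le\kappa P_\pi Y$ and $b^-\le\kappa P_\pi X$.
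At a pair with $b\ge0$, it follows that $0\le(X,Y)\le\kappa(P_\pi X+P_\pi Y,\,P_\pi Y)$, and the symmetric bound holds where $b<0$.
The map $(y,z)\mapsto(y+z,z)$ has Euclidean operator norm $\varphi=(1+\sqrt5)/2$.
Hence $\max_x\sqrt{X^2+Y^2}\le\kappa\varphi\max_x\sqrt{X^2+Y^2}$.
If $\kappa+\kappa^2<1$, then $\kappa\varphi<1$, so $b=0$ and $Q=Q^\pi$.
\end{proof}

For $\lambda=1$, the conditions in (b) and (c) are $\gamma<1/2$ and $\gamma<(\sqrt5-1)/2$.
The alternating example then has factor $-\gamma/(1-\gamma)$, so the modulus $\gamma$ claimed in \cite{source} fails at every discount.
The proof there treats the coefficients in \eqref{eq:eval} as nonnegative, which does not follow from $w_t\le1$.

\subsection{Control}

We turn to synchronous control under the hypothesis of \cite{source}.
Given $Q$ and $\pi$, define $b=T_\pi Q-Q$ and
\begin{gather*}
X=(I-\gamma P_\pi)^{-1}b^+,\qquad Y=(I-\gamma P_\pi)^{-1}b^-,\\
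h(s)=\sum_a\pi(a|s)(Q+X)(s,a),\qquad l(s)=\sum_a\pi(a|s)(Q-Y)(s,a).
\end{gather*}
These functions describe everything that a rule in $\W_1$ can do in one iteration.

\begin{lemma}\label{lem:range}
A vector $\tilde Q$ equals $\M Q$ for some rule in $\W_1$ if and only if $R+\gamma Pl\le\tilde Q\le R+\gamma Ph$.
\end{lemma}

Let $\psi(\gamma)\coloneqq1-2\gamma-3\gamma^4+3\gamma^5-3\gamma^6$.
Its derivative $-2-3\gamma^3(4-5\gamma+6\gamma^2)$ is negative on $(0,1)$, and its only root there is $\gamma_c\in(0.45263,0.45264)$.
Define
\[
n\coloneqq\frac{\gamma^2}{(1-\gamma)^2},\qquad u\coloneqq\frac{\gamma}{1-\gamma^2},\qquad\sigma\coloneqq\gamma(2+n+3\gamma u).
\]
At $\gamma_c$ these are approximately $0.6838$, $0.5693$, and $1.5647$. Clearing denominators shows that
\begin{equation}\label{eq:psi}
1-\gamma\big(1+n+\gamma^2(\sigma+1)\big)=\frac{\psi(\gamma)}{(1-\gamma)^2(1+\gamma)}.
\end{equation}

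\begin{lemma}\label{lem:cycle}
For every $\gamma>\gamma_c$ sufficiently close to $\gamma_c$, there is a finite deterministic MDP on which synchronous control, with rules in $\W_1$, exactly greedy targets, and uniform behavior, has a nonconstant periodic sequence of iterates.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that $0\le\beta_t\le\Pi_t$ and that the target policies are greedy in the limit.
The iteration $Q_{k+1}=\M_kQ_k$ always converges to $Q^*$ if and only if $\gamma\le\gamma_c$.
\end{theorem}

\begin{proof}
A failure at discount $\gamma_0$ can be reproduced at any $\gamma>\gamma_0$.
To do so, divert each transition with probability $1-\gamma_0/\gamma$ to an absorbing state whose rewards and Q-values are zero; this leaves \eqref{eq:M} unchanged.
Lemma~\ref{lem:cycle} therefore proves necessity, and it suffices to prove convergence at $\gamma=\gamma_c$.
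We fix this value from now on.

\textbf{Part 1: Reduction to a bounded greedy orbit.}
Replace $Q$ by $q=Q-V^*$ and $R$ by $r=Q^*-V^*$.
Residuals and greedy policies are unchanged.
We now have $\max_ar(s,a)=0$ at every state, and the goal is $q_k\to r$.
For rewards of this form, call a bounded sequence $(q_k,\pi_k)_{k\le0}$ an \emph{orbit} if every $\pi_k$ is greedy for $q_k$ and
\begin{equation}\label{eq:orbit}
r+\gamma Pl_{k-1}\le q_k\le r+\gamma Ph_{k-1}.
\end{equation}

Suppose that convergence fails, and let $M_k=1+\max_{j\le k}\norm{q_j-r}$.
There are times $k_i\to\infty$ at which $\norm{q_{k_i}-r}/M_{k_i}$ is bounded away from zero; if $M_k$ is unbounded, use the times of new maxima.
Shift $k_i$ to time $0$, divide values and rewards by $M_{k_i}$, and take a diagonal subsequential limit of the values, rewards, and policies.
By Lemma~\ref{lem:range} and continuity, the limit satisfies \eqref{eq:orbit}.
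Its policies are greedy at each state that has a predecessor.
At other states the policy does not enter \eqref{eq:orbit}, so we may make it greedy.
We obtain an orbit with $q_0\ne r$, and we will show that none exists.

\textbf{Part 2: Local inequalities.}
A \emph{node} is a triple $(k,s,a)$ with $\pi_k(a|s)>0$.
It carries the numbers $r,b,X,Y$, together with
\[
v=v_k(s)\coloneqq\max_{a'}q_k(s,a'),\qquad p\coloneqq h_{k-1}(s).
\]
Its \emph{successors} are the nodes with the same $k$ that can follow it under $P$ and $\pi_k$.
A prime denotes the expectation over successors, so $X=b^++\gamma X'$ and $Y=b^-+\gamma Y'$.
Let $[f]$ be the supremum of $f^+$ over all nodes.
The definitions and \eqref{eq:orbit} give
\begin{gather}
v+b=r+\gamma v',\qquad v\le r+\gamma p',\qquad -b\le\gamma(p-v)',\label{eq:node}\\
v_k(s)\ge\gamma(Pl_{k-1})(s,a)\quad\text{for every action $a$ with }r(s,a)=0.\label{eq:opt}
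\end{gather}
Put $D=[p-v]$. Then $b^-\le\gamma D$ and $Y\le\gamma D/(1-\gamma)$.
By \eqref{eq:opt}, $[-v]\le\gamma([-v]+[Y])$, so $[-v]\le nD$.

If $D=0$, then $v\ge0$ and $b\ge0$, and the first relation in \eqref{eq:node} forces $v=b=0$ at all nodes.
This gives $h=l=0$ and $q_0=r$, which we have excluded. Hence $D>0$.
By shifting time, taking another subsequential limit, and rescaling, we may assume that $D=1$ and that $p-v=1$ at some node at time $0$.
In particular, $v\ge-n$ and $b\ge-\gamma$ at every node.

Call a node \emph{positive} if $b\ge0$ and \emph{negative} otherwise.
For $j=1,2$, let $Z_j=jX+Y$. From \eqref{eq:node},
\begin{align}
\text{at positive nodes:}\quad&jv+Z_j=jr+\gamma(jv+Z_j)';\label{eq:pos}\\
\text{at negative nodes:}\quad&Z_j\le\gamma(p-v+Z_j)',\qquad jv+Z_j\le jr+\gamma\big((j+1)p-v+Z_j\big)'.\label{eq:neg}
\end{align}
For $k<0$, the lower bound in \eqref{eq:orbit} gives $v_{k+1}(s)\ge v+b-\gamma Y'$ at each node $(k,s,a)$.
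Averaging over $a\sim\pi_k(\cdot|s)$ links consecutive iterations:
\begin{align}
h_k(s)-v_{k+1}(s)&\le\E_a\big(b^-+\gamma Z_1'\big),\label{eq:t1}\\
2h_k(s)-v_{k+1}(s)&\le\E_a\big(v+|b|+\gamma Z_2'\big).\label{eq:t2}
\end{align}

\textbf{Part 3: Bounds on the suprema.}
Let $U=[v+X]$, so that $p\le U$ and $X\le n+U$.
We have $v+X\le\gamma U$ at positive nodes and $v+X\le\gamma(p+X)'$ at negative nodes.
In turn, $p+X$ is at most $1+\gamma U$ at positive nodes and at most $U+\gamma(n+U)$ at negative nodes.
Therefore
\[
U\le\max\Big\{u,\ \frac{\gamma^2n}{1-\gamma-\gamma^2}\Big\}=u,
\]
since the second entry is less than $0.41$.

Now let $A_j=[Z_j]$, $E_j=[jv+Z_j]$, and $W=[2p-v]$. We claim that
\begin{align}
A_j&\le\max\{jn+\gamma E_j,\ \gamma(1+A_j)\},\label{eq:A}\\
E_j&\le\gamma\max\{j+1+\gamma E_j,\ W+(j-1)u+\gamma(1+A_j)\},\label{eq:E}\\
W&\le\gamma\max\{n+E_2,\ 2+n+\gamma E_2,\ W+\gamma(1+A_2)\}.\label{eq:W}
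\end{align}
The two entries of \eqref{eq:A} come from \eqref{eq:pos} and \eqref{eq:neg}.

For \eqref{eq:E}, positive nodes contribute at most $\gamma E_j$, so only negative nodes matter.
By \eqref{eq:neg}, we must bound $(j+1)p-v+Z_j$ at a successor.
At a positive successor, write it as $(j+1)(p-v)+(jv+Z_j)$.
At a negative successor, write it as $(2p-v)+(j-1)p+Z_j$.
These give the two entries.

For \eqref{eq:W}, use \eqref{eq:t2}.
A positive node contributes at most $\gamma(v+Z_2)'\le\gamma(n+E_2)$.
A negative node contributes at most $\gamma(2p-v+Z_2)'$.
At a positive successor, $2p-v+Z_2=2(p-v)-v+(2v+Z_2)\le2+n+\gamma E_2$.
At a negative successor, this quantity is at most $W+\gamma(1+A_2)$.

The right sides of \eqref{eq:A}--\eqref{eq:W} define a monotone map on $\mathbb R^5$ with maximum-norm Lipschitz constant at most $\gamma+\gamma^2<1$.
The five suprema are therefore bounded by its fixed point, which is as follows.
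\begin{center}
\begin{tabular}{lll}
\hline
Quantity&Fixed-point value&Entries of its maximum, rounded\\\hline
$A_1$&$(1-\gamma)/\gamma$&$\mathbf{1.209}$, $1.000$\\
$A_2$&$2n+3\gamma u$&$\mathbf{2.141}$, $1.422$\\
$E_1$&$\gamma(\sigma+1)$&$2.525$, $\mathbf{2.565}$\\
$E_2$&$3u$&$\mathbf{3.773}$, $3.556$\\
$W$&$\sigma$&$2.392$, $\mathbf{3.457}$, $2.986$\\\hline
\end{tabular}
\end{center}
Substituting each bold entry returns the stated value exactly.
For $A_1$, this is \eqref{eq:psi} with $\psi(\gamma_c)=0$.

\textbf{Part 4: The case of equality.}
Suppose that $h_k(s)-v_{k+1}(s)=1$.
Since $b^-\le\gamma$ and $\gamma Z_1'\le1-\gamma$, both bounds must be equalities in \eqref{eq:t1}.
By \eqref{eq:node}, some node $y_0$ at time $k$ then has $p-v=1$ and $Z_1=(1-\gamma)/\gamma$.
The first equality lets us repeat this argument, so such a node exists for every $k<0$.

Every maximum in the table is strict, so equality determines the sign of each node that we meet.
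The node $y_0$ is positive, and any successor $y_1$ has $v+Z_1=\gamma(\sigma+1)$.
Then $y_1$ is negative, and any successor $y_2$ is negative with $2p-v=\sigma$.
Equality therefore holds in \eqref{eq:t2} at time $k-1$, at the state of $y_2$.
From the derivation of \eqref{eq:W}, there is a positive node $z_0$ at time $k-1$ with
\[
v=-n,\qquad 2v+Z_2=3\gamma u.
\]
By \eqref{eq:pos}, a positive node with $2v+Z_2=3\gamma u$ has $r=0$, and its successors have $2v+Z_2=3u$.
By \eqref{eq:neg} and the row for $E_2$, those successors are negative and have $r=0$.
Their own successors are again positive with $2v+Z_2=3\gamma u$.
Consequently, for every $k\le-2$, there is an infinite path $z_0,z_1,\dots$ of nodes at time $k$ such that all rewards are zero, every second node is positive, and $v=-n$ at $z_0$.

\textbf{Part 5: Conclusion.}
We always have $l_k\ge-n-\gamma/(1-\gamma)=-n/\gamma$.
Let $\mathcal B_k$ be the set of states where equality holds.
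At such a state, $v_k=-n$ and every reachable node at time $k$ has $b=-\gamma$.
The path from Part~4 therefore avoids $\mathcal B_k$.
On the other hand, \eqref{eq:opt} shows that if $v_k(s)=-n$, then every zero-reward transition from $s$ leads into $\mathcal B_{k-1}$.
By induction, the state of $z_i$ lies in $\mathcal B_{k-i}$ for all $i\ge1$.

Some state repeats among $z_1,\dots,z_{|\mathcal S|+1}$.
Let $\Gamma$ be the set of states on the resulting zero-reward cycle.
Whenever $\Gamma$ meets $\mathcal B_j$, it also meets $\mathcal B_{j-1}$.
Moreover, $\Gamma$ meets $\mathcal B_{k-|\mathcal S|}$ but not $\mathcal B_k$.
A given set $\Gamma$ can thus arise for at most $|\mathcal S|$ values of $k$.
There are finitely many sets of states and infinitely many $k\le-2$, which is a contradiction.
\end{proof}

The equality cases in Part~4 also suggest the example in Lemma~\ref{lem:cycle}.
At $\gamma_c$ they require an infinitely long path.
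Above $\gamma_c$ there is enough slack to truncate it.

\subsection{Asynchronous Control}

Asynchronous updates weaken the link between consecutive iterates that we used above.
The resulting criterion is simpler, and it applies to every class and every discount.

\begin{theorem}\label{thm:async}
\begin{enumerate}
\item[(a)] If a class satisfies $\bar c(\gamma+\nu)<1$, then there are $\theta,\eta\in(0,1)$, depending only on $\gamma,\bar c,\nu$, such that for all $Q$ and $\pi$,
\begin{equation}\label{eq:skew}
|\M Q-Q^*|_\theta\le\eta\,|Q-Q^*|_\theta+\frac{\bar c}{1-\theta}\norm{TQ-T_\pi Q}.
\end{equation}
Asynchronous control then always converges to $Q^*$. If $\bar c(\gamma+\nu)>1$, it can fail to converge.
\item[(b)] For $\W_\lambda$, asynchronous control always converges to $Q^*$ if and only if $\gamma+\kappa+\kappa^2<1$. The same is true when delays are forbidden.
\end{enumerate}
\end{theorem}

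\begin{proof}
\textbf{Part 1: Convergence.}
Choose $\theta$ with $\nu<(1-\gamma)\theta<1/\bar c-\gamma$, and let $L=|Q-Q^*|_\theta$.
Since $Q(x_t)-V^*(s_t)\le e(x_t)$, equations \eqref{eq:ctrl} and \eqref{eq:up} give
\[
\M Q-Q^*\le(\gamma\theta+\nu)L.
\]
For the lower bound, observe that
\begin{equation}\label{eq:greedy}
\gamma\,\E_\pi[Q(x_t)-V^*(s_t)\mid\F_{t-1}]=(T_\pi Q-Q^*)(x_{t-1})\ge\gamma(\theta-1)L-\norm{TQ-T_\pi Q}.
\end{equation}
Because $w_{t-1}$ is determined by $\F_{t-1}$, equations \eqref{eq:ctrl} and \eqref{eq:down} yield
\[
\M Q-Q^*\ge-\big(\bar c(\gamma+(1-\gamma)\theta)-\theta\big)L-\bar c\,\norm{TQ-T_\pi Q}.
\]
Thus \eqref{eq:skew} holds with
\[
\eta=\max\Big\{\gamma+\frac\nu\theta,\ \frac{\bar c(\gamma+(1-\gamma)\theta)-\theta}{1-\theta}\Big\}<1.
\]
Lemma~\ref{lem:avg}, with $\xi_k=0$ and $M_k=1+\max_{j\le k}\norm{Q_j-Q^*}$, gives convergence.
With Lemma~\ref{lem:class}, this also proves sufficiency in (b).

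\textbf{Part 2: Failure for general classes.}
If $\bar c(\gamma+\nu)>1$, choose a real $\theta$, possibly negative, with $1/\bar c-\gamma<(1-\gamma)\theta<\nu$.
Give the $m$-cycle from Theorem~\ref{thm:eval} a second action, with the same transition and reward $-1$.
Use the same sweeps, with $\Delta=4m$, to alternate every error between $\theta$ and $\theta-1$.

To raise an error, choose $w\in\W$ with $g(w)>(1-\gamma)\theta c(w)$.
Read the first actions in the equality pattern of \eqref{eq:up}, and read the second actions at error $\theta-1$.
The first action is greedy everywhere, and the target error exceeds $\theta$ for large $m$.

To lower an error, choose $w\in\W$ with $(\gamma+(1-\gamma)\theta)c(w)>1$.
Read the first actions at error $\theta-1$ and the second actions at error $\theta$.
The actions tie, and we let the target policy select the second.
Equality holds in \eqref{eq:down}, so the target error is below $\theta-1$.
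In both cases, a fixed stepsize lands on the desired value.

\textbf{Part 3: Failure without delays.}
Suppose that $\gamma+\kappa+\kappa^2\ge1$, and let $\theta=\min\{1,\kappa^2/(1-\gamma)\}$.
Take states $\mathbb Z_3$, with actions \emph{forward} and \emph{back} of reward $0$ and an action \emph{stay} of reward $-1$.
Start with $Q(i,\text{forward})=\theta$ for one state $i$, and all other entries equal to $\theta-1$.

First use a greedy policy that moves back and forth between $i$ and $i+1$.
For a pair leading to $i$, the weights $(1,0,0,\dots)$ give target error $\gamma\theta\le\theta$.
The alternating weights give target error at least $\theta$, by equality in \eqref{eq:up}.
A convex combination gives exactly $\theta$.
Apply it with stepsize $1$ to $(i-1,\text{forward})$ and $(i,\text{stay})$; the second entry does not change.

Next use a greedy policy that stays at $i+1$.
For a pair leading to $i+1$, the weights $(1,0,0,\dots)$ give target error $\gamma(\theta-1)\ge\theta-1$.
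The weights $\lambda^t$ give at most $\theta-1$, by equality in \eqref{eq:down}.
Apply a combination giving exactly $\theta-1$ to $(i,\text{forward})$ and $(i+2,\text{back})$.

We have recovered the initial table with $i$ replaced by $i-1$.
Repeating these steps updates all nine pairs periodically, and the iterates do not converge.
\end{proof}

For $\lambda=1$, the condition in (b) is $\gamma<\sqrt2-1\approx0.414$, which is strictly below $\gamma_c$.

\subsection{Online Learning}

We now consider the online algorithm of \cite{source}, with a stepsize attached to each visit.
The agent follows one trajectory and draws $a_{t+1}$ from $\mu_t(\cdot|s_{t+1})$.
Let $\rho_{t+1}=\pi_t(a_{t+1}|s_{t+1})/\mu_t(a_{t+1}|s_{t+1})$, and let $\delta_t(Q)$ be the TD error computed from $Q$ and $\pi_t$.
The update is
\begin{equation}\label{eq:online}
Q_{t+1}=Q_t+\delta_t(Q_t)\sum_{k\le t}\alpha_k\gamma^{t-k}\beta_{k,t}\mathbf 1_{x_k},\qquad
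\beta_{k,t}=w_{k,t}\,\rho_{k+1}\cdots\rho_t,
\end{equation}
where $\mathbf 1_x$ is the indicator of $x$ and $(w_{k,k+i})_{i\ge0}\in\W$.
The policies $\pi_t,\mu_t$, the weights $w_{k,t}$, and the stepsize $\alpha_t\in[0,1]$ may be arbitrary functions of $\F_t$.

\begin{theorem}\label{thm:online}
Assume that $\gamma^{t-k}\beta_{k,t}\le K\zeta^{t-k}$ for constants $K$ and $\zeta\in(0,1)$.
Assume also that, almost surely, $\sum_k\alpha_k^2<\infty$ and $\sum_{k:\,x_k=x}\alpha_k=\infty$ for every $x$.
\begin{enumerate}
\item[(a)] If $\pi_t=\pi$ and $\gamma+2\nu<1$, then $Q_t\to Q^\pi$ almost surely.
\item[(b)] If the targets are almost surely greedy in the limit and $\bar c(\gamma+\nu)<1$, then $Q_t\to Q^*$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q^\circ$ be the claimed limit and $M_k=1+\max_{j\le k}\norm{Q_j-Q^\circ}$.
Below, $C$ denotes deterministic constants, and asymptotic statements hold almost surely.

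\textbf{Part 1: Passing to the forward view.}
The sums $\bar\alpha_t=\sum_{k\le t}\alpha_k\zeta^{t-k}$ tend to zero, and $\norm{Q_{t+1}-Q_t}\le C\bar\alpha_tM_t$.
With $\epsilon_k=C\sup_{t\ge k}\bar\alpha_t\to0$, it follows that
\begin{equation}\label{eq:slow}
M_{k+i}\le(1+\epsilon_k)^iM_k,\qquad\norm{Q_{k+i}-Q_k}\le\big((1+\epsilon_k)^i-1\big)M_k.
\end{equation}
Define
\[
G_k=\sum_{t\ge k}\gamma^{t-k}\beta_{k,t}\delta_t(Q_t),\qquad
\hat G_k=\sum_{t\ge k}\gamma^{t-k}\beta_{k,t}\delta_t(Q_k),\qquad
e_k=Q_0-Q^\circ+\sum_{j<k}\alpha_jG_j\mathbf 1_{x_j}.
\]
By \eqref{eq:slow}, the series converge absolutely and $G_k-\hat G_k=o(M_k)$.
The difference between $e_k$ and $Q_k-Q^\circ$ consists of the updates still owed to visits before time $k$. Hence
\begin{equation}\label{eq:close}
\norm{e_k-(Q_k-Q^\circ)}\le C\bar\alpha_k\sum_{i\ge0}\zeta^iM_{k+i}=o(M_k).
\end{equation}
In particular, $M_k=O(1+\max_{j\le k}\norm{e_j})$.

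\textbf{Part 2: The noise.}
Let $\xi_k=(\hat G_k-\E[\hat G_k|\F_k])/M_k$.
Then $\xi_k=\sum_{i\ge1}\xi_{k,i}$, where $\xi_{k,i}=\E[\xi_k|\F_{k+i}]-\E[\xi_k|\F_{k+i-1}]$ and $|\xi_{k,i}|\le C\zeta^i$.
Fix $x$ and an integer $B$.
For each $i$, the partial sums of
\[
\sum_k\alpha_k\,\mathbf 1\Big\{x_k=x,\ \sum_{j\le k}\alpha_j^2\le B\Big\}\,\xi_{k,i}
\]
form an $L^2$-bounded martingale, and so they converge.
By Doob's inequality, their maximal absolute value has $L^2$ norm at most $C\sqrt B\zeta^i$.
These maxima are therefore almost surely summable over $i$.
Summing over $i$ by dominated convergence, and taking the union over $B$, shows that $\sum_{k:\,x_k=x}\alpha_k\xi_k$ converges.

\textbf{Part 3: The drift.}
The sequence $e_k$ obeys the recursion in Lemma~\ref{lem:avg}, with stepsize $\alpha_k$ at $x_k$ and
\[
F_k(x_k)=e_k(x_k)+\E[\hat G_k|\F_k]+G_k-\hat G_k.
\]
At other pairs, set the stepsize and $F_k$ to zero.
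Up to $o(M_k)$, the displayed entry equals $(Q_k-Q^\circ)(x_k)+\E[\hat G_k|\F_k]$.
The proofs of Lemma~\ref{lem:diff} and \eqref{eq:greedy} condition on one step at a time, so they also apply to history-dependent policies.
In case (a), they give $\norm{F_k}\le(\gamma+2\nu)\norm{e_k}+o(M_k)$.
In case (b), they give
\[
|F_k|_\theta\le\eta|e_k|_\theta+\frac{M_k}{1-\theta}\E[J_k|\F_k]+o(M_k),\qquad
J_k=\frac1{M_k}\sum_{t\ge k}\gamma^{t-k}\beta_{k,t}\norm{TQ_k-T_{\pi_t}Q_k}.
\]
We have $0\le J_k\le C$.
Also $J_k\to0$, by \eqref{eq:slow} and the bound $\norm{TQ_k-T_{\pi_t}Q_k}\le\norm{TQ_t-T_{\pi_t}Q_t}+2\norm{Q_t-Q_k}$.
If uniformly bounded random variables tend to zero almost surely, then so do their conditional expectations along an increasing filtration \cite[Theorem~2]{blackwell}.
Thus $\E[J_k|\F_k]\to0$.

In both cases, Lemma~\ref{lem:avg} gives $e_k\to0$.
Then $M_k$ is bounded, and \eqref{eq:close} gives $Q_k\to Q^\circ$.
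\end{proof}

\section{Discussion}

We now compare these results with earlier ones, state their limits, and apply them to the methods of Section~\ref{sec:examples}.

\subsection{Theoretical Contributions}

\textbf{The original hypothesis.}
Under $0\le\beta_t\le\Pi_t$, each property below always holds exactly in the stated range.
\begin{center}
\begin{tabular}{ll}
\hline
Property&Exact range\\\hline
Unique fixed point for evaluation&$\gamma<(\sqrt5-1)/2\approx0.618$\\
Convergence for evaluation&$\gamma<1/2$\\
Convergence for synchronous control&$\gamma\le\gamma_c\approx0.453$\\
Convergence for asynchronous control&$\gamma<\sqrt2-1\approx0.414$\\\hline
\end{tabular}
\end{center}
By comparison, the examples in \cite{icml} show a failure of maximum-norm contraction at discounts of at least $2/3$.
That paper also states a synchronous control theorem for nonincreasing weights.
We do not use it, and its hypothesis excludes every rule that restores credit.

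\textbf{Criteria for arbitrary classes.}
The case $\nu=0$ of Theorem~\ref{thm:eval}(a) recovers the evaluation theorem of \cite{icml}.
Our contraction estimate for evaluation is the variation bound of \cite{recency} applied to each trajectory, and we do not claim that idea.
The converses and the control criterion are, to our knowledge, new.
The use of delays to choose unfavorable signs comes from Chazan and Miranker \cite{chazan}.
Williams and Baird \cite{williams} showed much earlier that asynchronous policy iteration can oscillate.

\textbf{Online convergence.}
Earlier results treat on-policy TD with general eligibility coefficients \cite{ndp}, Retrace control under a commutativity assumption \cite{munos}, and history-dependent $\lambda$ under a fixed behavior policy \cite{yu}.
Theorem~\ref{thm:online} allows both the traces and the behavior to depend arbitrarily on the past.
It answers the online question of \cite{source} affirmatively for bounded traces that meet our criteria.

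\subsection{Practical Concerns}

\textbf{Large discounts.}
The IS bound alone is unsafe at commonly used discounts, so it has to be combined with a limit on restored credit.
Gradual restoration is safe for evaluation whenever $\epsilon<(1-\gamma)/(2\gamma)$.
Asynchronous control also requires short traces.

\textbf{Scope of the sharpness results.}
Our converses are worst-case statements about a class and about expected updates.
A particular rule or sampling scheme may converge in a larger range.
For general classes, the counterexamples use delays and the case of equality is not settled.
For $\W_\lambda$, neither restriction applies.

\subsection{Convergence for Specific Algorithms}

The three methods below have $\beta_t\le1$, so they satisfy the trace bound of Theorem~\ref{thm:online} with $\zeta=\gamma$.
We assume its conditions on stepsizes and target policies.

\textbf{Truncated IS.}
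Online evaluation converges if $\gamma+2\gamma^2\lambda^2<1$, and online control converges if $\gamma+\gamma\lambda+\gamma^2\lambda^2<1$.
Synchronous control converges for any truncation levels when $\gamma\le\gamma_c$.

\textbf{Non-Markov Retrace.}
Since $w_t\le\lambda w_{t-1}$, we have $\nu=0$ and $\bar c\le1/(1-\gamma\lambda)$.
Online evaluation converges for every $\gamma$ and $\lambda$, and online control converges if $\gamma(1+\lambda)<1$.

\textbf{Recency-Bounded IS.}
Again $\nu=0$, so online evaluation converges for every $\gamma$ and $\lambda$.

\section{Conclusion}

Bounding history-dependent traces by the IS product guarantees convergence only for small discounts, and we have found the exact thresholds for evaluation and for synchronous and asynchronous control.
At any discount, the length of the traces and their rate of restoration give sharp asynchronous criteria, which carry over to online learning.

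Two questions remain.
We have not determined the synchronous control threshold for $\W_\lambda$ when $0<\lambda<1$.
It would also be useful to know how far the online criteria can be relaxed when the behavior policy is fixed and all pairs share one stepsize schedule.

\clearpage
\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:diff}}

\begin{proof}
With $e=Q-Q^\pi$, we have $(T_\pi Q-Q)(x_t)=\gamma\E_\pi[e(x_{t+1})|\F_t]-e(x_t)$.
With $e=Q-Q^*$, the same residual equals $\gamma\E_\pi[Q(x_{t+1})-V^*(s_{t+1})|\F_t]-e(x_t)$.
Substitute these into \eqref{eq:M}.
Since $w_t$ is determined by $\F_t$ and $w_0=1$, reindexing gives \eqref{eq:eval} and \eqref{eq:ctrl}.

Next, $\sum_{t\ge1}\gamma^tw_{t-1}=\gamma c(w)$ and $\sum_{t\ge1}\gamma^tw_t=c(w)-1$.
Inequality \eqref{eq:up} follows from these identities and
\[
(w_{t-1}-w_t)e_t\le(w_{t-1}-w_t)\theta+(w_t-w_{t-1})^+.
\]
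Inequality \eqref{eq:down} follows from the same identities and $e_t\le\theta$.
The equality cases hold term by term.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:class}}

\begin{proof}
The value of $\bar c$ is immediate.
The function $g-\kappa^2c$ is convex.
By random rounding and Jensen's inequality, it suffices to show that it is nonpositive when every $w_t\in\{0,\lambda^t\}$.
In that case, an increase at time $t$ requires $w_{t-1}=0$, and it contributes $\kappa^t$ to $g$.
Assign it to the last earlier time $t'\le t-2$ with nonzero weight, which contributes $\kappa^{t'}$ to $c$.
Distinct increases are assigned to distinct times, so $g\le\kappa^2c$.
The alternating weights have $c=1/(1-\kappa^2)$ and $g=\kappa^2c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:avg}}

\begin{proof}
Set $y_j=0$ for $j\le0$ and $y_{k+1}=(1-\alpha_k)y_k+\alpha_kM_k\xi_k$. In each entry,
\[
y_k=\sum_{0\le j<k}\Big(M_j\prod_{j<i<k}(1-\alpha_i)\Big)\alpha_j\xi_j.
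\]
The factors in parentheses are nondecreasing in $j$ and lie in $[0,M_k]$.
By summation by parts, the terms with $j\ge J$ have a sum of absolute value at most $M_k\sup_{J\le i\le i'}|\sum_{j=i}^{i'}\alpha_j\xi_j|$.
The supremum vanishes as $J\to\infty$, and each earlier term vanishes as $k\to\infty$.
Hence $y_k=o(M_k)$.

Let $f_k=e_k-y_k$ and $N_k=1+\max_{j\le k}|f_j|_\theta$.
Then $M_k=O(N_k)$, and
\[
f_{k+1}=(1-\alpha_k)f_k+\alpha_kF_k,\qquad
|F_k|_\theta\le\eta\max_{k-\Delta\le j\le k}|f_j|_\theta+o(N_k).
\]
Fix $\eta'\in(\eta,1)$.
Since the unit ball is a box, $N_{k+1}\le\max\{N_k,1+\eta'N_k\}$ for large $k$.
Thus $N_k$ is bounded, and $y_k\to0$.
Since $\sum_k\alpha_k(x)=\infty$, we conclude that
$\limsup|f_k|_\theta\le\limsup|F_k|_\theta\le\eta\limsup|f_k|_\theta$.
Therefore $f_k\to0$ and $e_k\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:range}}

\begin{proof}
By \eqref{eq:M}, $\M Q-T_\pi Q=\E_\pi\sum_{t\ge1}\gamma^tw_tb(x_t)$, which lies between $-\gamma P_\pi Y$ and $\gamma P_\pi X$.
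The endpoints are attained by $w_t=\mathbf 1\{b(x_t)<0\}$ and $w_t=\mathbf 1\{b(x_t)>0\}$ for $t\ge1$.
Convex combinations attain every intermediate value.
The combination may differ between entries because the history contains $x_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cycle}}

\begin{proof}
\textbf{Part 1: The MDP.}
For an integer $m\ge1$, put $p_0=1-n$, $d=\gamma(n+\gamma u)$, $u_m=(1-\gamma^{2m})u$, and
\[
X_0=\frac{n+\gamma^2u_m}{1-\gamma^3},\qquad
Y_0=\frac{\gamma^2(d+u_m)+\gamma^3}{1-\gamma^3},\qquad
r_0=-n+\gamma(n+Y_0).
\]
Since $2u+d=\sigma$, we have $1+X_0+Y_0\to(1+n+\gamma^2\sigma)/(1-\gamma^3)$ as $m\to\infty$.
By \eqref{eq:psi}, for each $\gamma>\gamma_c$ and all large $m$,
\begin{equation}\label{eq:gain}
\gamma(1+X_0+Y_0)\ge1.
\end{equation}
Decimals below are rounded values at $\gamma=\gamma_c$, $m=\infty$.
We use them only in strict inequalities, which persist for $\gamma$ near $\gamma_c$ and large $m$.
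In particular,
\[
p_0\approx0.316,\quad d\approx0.426,\quad X_0\approx0.882,\quad Y_0\approx0.327,\quad r_0\approx-0.226.
\]

The states are pairs $(j,i)$ with $j\in\mathbb Z_{2m+4}$ and $0\le i\le2m+3$.
The actions at $(j,i)$ are listed below; we duplicate actions if needed so that all states have equally many.
\begin{center}
\begin{tabular}{lll}
\hline
Action&Destination&Reward\\\hline
next&$(j,i+1)$, or $(j,2m+2)$ if $i=2m+3$&$0$\\
stay&$(j,i)$&$-n-\gamma p_0$\\
rest&$(j,i)$&$-d-\gamma p_0$\\
back (only for $i=2$)&$(j,0)$&$-d-\gamma p_0$\\
enter $j'$ (for $j'\not\equiv i+j\bmod2$)&$(j',0)$&$r_0$\\\hline
\end{tabular}
\end{center}
All rewards are nonpositive.

\textbf{Part 2: The schedule.}
At iteration $k$, define $\tau\in\{-1,0,\dots,2m+2\}$ by $\tau\equiv k-j\pmod{2m+4}$.
Call $(j,i)$ \emph{low} if $i+\tau$ is even and \emph{high} otherwise.
Every state alternates between low and high as $k$ increases.
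We assign each state a type, an action $\pi_k$, and a value $v_k$.
\begin{center}
\begin{tabular}{llll}
\hline
Type&States&Action&Value\\\hline
$\mathsf P_0$&$\tau=0$, $i=0$&next&$-n$\\
$\mathsf M$&$\tau=0$, $i=2$&back&$-d$\\
$\mathsf P$&$\tau=-1$, $i=3,5,\dots,2m+1$&next&$-n$\\
$\mathsf S$&other low states with $\tau\ge0$ and $i+\tau\le2m$&rest&$-d$\\
$\mathsf B$&all remaining low states&stay&$-n$\\\hline
$\mathsf H_0$&$\tau=0$, $i=1$&next&$\gamma u_m$\\
$\mathsf H$&$\tau=-1$, $i=2,4,\dots,2m$&next&$\gamma p_0$\\
$\mathsf G$&all remaining high states&enter $k$&$r_0+\gamma p_0$\\\hline
\end{tabular}
\end{center}
The types $\mathsf P_0,\mathsf H_0,\mathsf M$ form a cycle of length three, and every $\mathsf G$ moves to $\mathsf P_0$.

From a state of type $\mathsf B$, $\mathsf P$, or $\mathsf P_0$, the action \emph{next} leads to a state that had type $\mathsf B$ at iteration $k-1$.
For $\tau=-1$, this holds because all low states have type $\mathsf B$ at $\tau=2m+2$.
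For $\tau=0$, the destination has $i=1$ or $i=2m+3$, and both have type $\mathsf B$ at $\tau=-1$.
For $\tau\ge1$, the inequality $i+\tau>2m$ is preserved.

\textbf{Part 3: The functions $h$ and $l$.}
These depend only on the selected actions and their values.
The residual $b$ equals $-\gamma$ at types $\mathsf B,\mathsf M,\mathsf H,\mathsf G$.
It equals $-\gamma(p_0+d)$ at $\mathsf S$, $-\gamma(d+u_m)$ at $\mathsf H_0$, and $n+\gamma^2u_m$ at $\mathsf P_0$.
It is positive at $\mathsf P$.
Summing around the three-cycle gives $(X,Y)=(X_0,Y_0)$ at $\mathsf P_0$.

At $\mathsf G$ we have $Y=\gamma(1+Y_0)\approx0.601>u$.
Working backward along the alternating $\mathsf H,\mathsf P$ path, and using $u=\gamma+\gamma^2u$, we get $Y\ge\gamma u$ at every $\mathsf P$.
Hence
\begin{gather*}
l(\mathsf B)=-n/\gamma\approx-1.511,\qquad
l(\mathsf S)=-d-\frac{\gamma(p_0+d)}{1-\gamma}\approx-1.040,\\
l(\mathsf M)=-d-\gamma(1+Y_0)\approx-1.027,\qquad
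l(\mathsf P_0)=-n-Y_0\approx-1.011,\qquad
l(\mathsf P)\le-d/\gamma\approx-0.941.
\end{gather*}
We also have $h(\mathsf B)=-n$.
A low state with $i=0$ has type $\mathsf B$, $\mathsf S$, or $\mathsf P_0$. Therefore
\begin{equation}\label{eq:low}
l\le-d/\gamma\ \text{ at all low states},\qquad l\le-n-Y_0\ \text{ at low states with }i=0.
\end{equation}

At $\mathsf G$ we have $l=-n$, and $h=-n+\gamma(1+X_0+Y_0)\ge p_0$ by \eqref{eq:gain}.
At $\mathsf H$ and $\mathsf H_0$, the value of $l$ is $\gamma$ times its value at the low successor, so $l\le-d$.
At $\mathsf H$, the value of $h$ is $\gamma$ plus $\gamma^2$ times its value two steps ahead.
Thus $h(\mathsf H)\ge\gamma>p_0$, and $h\ge u_m$ at $(i,\tau)=(2,-1)$.
Also $h(\mathsf H_0)=\gamma u_m+\gamma^2X_0\approx0.438>p_0$.
The smallest value at a high state is $v(\mathsf G)\approx-0.083$, whereas $-\gamma d\approx-0.193$.
In summary,
\begin{equation}\label{eq:high}
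l\le-d,\qquad h\ge p_0,\qquad v\ge-\gamma d\qquad\text{at all high states}.
\end{equation}

\textbf{Part 4: Feasibility.}
Let $s_a$ be the destination of action $a$ at state $s$. We check that
\begin{equation}\label{eq:feas}
R(s,a)+\gamma l_{k-1}(s_a)\le v_k(s)\ \text{ for all }a,\qquad
v_k(s)\le R(s,a)+\gamma h_{k-1}(s_a)\ \text{ for }a=\pi_k(s).
\end{equation}
If $s$ is high, the first inequality holds because $R\le0$, $l\le-d$ everywhere, and $v_k(s)\ge-\gamma d$.
If $s$ is low, then $v_k(s)\in\{-n,-d\}$, and there are three cases.
\begin{itemize}
\item An \emph{enter} action leads to a state with $i=0$ that was low. By \eqref{eq:low}, the left side is at most $r_0-\gamma(n+Y_0)=-n$.
\item The actions \emph{stay}, \emph{rest}, and \emph{back} lead to states that were high. By \eqref{eq:high}, the left side is at most $-d-\gamma(p_0+d)\approx-0.762<-n$.
\item The action \emph{next} leads to a state that was low, so the left side is at most $-d$. If $v_k(s)=-n$, that state had type $\mathsf B$ by Part~2, and the left side equals $-n$.
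\end{itemize}
For the second inequality, the types $\mathsf B,\mathsf S,\mathsf M,\mathsf H,\mathsf G$ have $v=R+\gamma p_0$ and a destination that was high, so \eqref{eq:high} applies.
For $\mathsf H_0$, the destination had $h\ge u_m$.
For $\mathsf P$ and $\mathsf P_0$, the inequality reads $-n\le-\gamma n$.

Finally, set $Q_k(s,a)=v_k(s)$ for the selected action and $Q_k(s,a)=R(s,a)+\gamma l_{k-1}(s_a)$ for all others.
By \eqref{eq:feas}, $\pi_k$ is greedy for $Q_k$.
By Lemma~\ref{lem:range}, $Q_k=\M_{k-1}Q_{k-1}$ for a rule in $\W_1$, under any behavior policy with full support.
The sequence has period $2m+4$.
It is not constant, since $v_k(s)$ alternates between values at most $-d$ and values at least $-\gamma d$.
\end{proof}

\end{document}
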